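# A Short Proof of the Hordijk–Schweitzer–Tijms Theorem on the Minimal Total Expected Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Markov decision model with denumerably many states and finite action sets, Hordijk, Schweitzer and Tijms proved that the minimal $n$-period cost, less $n$ times the minimal average cost, converges at every state. Their hypotheses are a solution of the optimality equation at bounded distance from the one-period minimal cost, non-dissipativity of all stationary policies, and an aperiodicity condition. This note gives a shorter proof under the same hypotheses, by reducing the problem to one linear inequality for one Markov chain. The proof also covers their determination of the limit, up to a constant, under additional growth and unichain conditions.

## 1. INTRODUCTION

Let $v_n$ be the minimal total expected cost over $n$ periods, and let $(g,v)$ solve the average cost optimality equation. Theorem 2 of Hordijk, Schweitzer and Tijms (1975), cited below as HST, states that $e_n=v_n-ng-v$ converges pointwise under assumptions 1(i) and 2–4 of section 2, and that the limit is constant under assumptions 1–5. The purpose of this note is to prove both statements more simply.

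For finite state spaces see Lanery (1967), Schweitzer (1965), Schweitzer and Federgruen (1977) and Akian and Gaubert (2003). Infinite state spaces are treated under other hypotheses by Sennott (1991), Cavazos-Cadena and Fernández-Gaucherand (1996), Aviv and Federgruen (1999) and Arapostathis and Borkar (2019). The simplest earlier proof of the full theorem known to me is the original one, which has three stages. It obtains convergence on recurrent classes by interlacing two diagonal subsequences. It extends this to all states by means of two optimality inequalities, one for $\liminf e_n$ and one for $\limsup e_n$. Finally, it shows that the limit is constant by proving a uniqueness theorem for the optimality equation.

Here $m=\liminf e_n$ is subtracted at the outset. The sequence $x_n=e_n-m$ satisfies $x_{n+1}\le Px_n$ for a single aperiodic, non-dissipative transition matrix $P$. A few lines show that for bounded sequences this forces $\limsup x_n\le\Pi\liminf x_n$, where $\Pi=\lim P^k$. The right side is zero by construction, so convergence follows at all states at once. The same inequality shows that the limit is constant. The diagonalizations, the interlacing, the optimality inequality for $\limsup e_n$ and the uniqueness theorem are no longer needed.

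Three ingredients come from HST and are proved again here: lemma 1, inequality (8), and the passage from the policy $f$ to the policy $h$. The first step of lemma 2, iterating the linear inequality, belongs to the argument that HST attribute to Lanery and Schweitzer. Its last step, isolating one term in Fatou's lemma, is familiar from the proof of the renewal theorem by Erdős, Feller and Pollard (1949).

Section 2 states the assumptions and the textbook facts used. Section 3 contains the proof.

## 2. MODEL

The state space $I$ is denumerable, and each state $i$ has a finite nonempty action set $A(i)$. Action $a$ in state $i$ costs $c(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The costs are bounded below. Write $X_t$ and $A_t$ for the state and action at time $t\ge1$. A policy $R$ may be randomized and may depend on the past. It is *average cost optimal* if it minimizes

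$$\phi(i,R)=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE_R\{c(X_t,A_t)\mid X_1=i\}$$

for every $i$. The set of stationary policies, that is, of selections $f(i)\in A(i)$, is denoted by $F$. For $f\in F$ let $P_f$ be the matrix with entries $p_{ij}(f(i))$.

Functions on $I$ are treated as column vectors, and limits and inequalities are entrywise. Every stochastic matrix $P$ on $I$ has a Cesàro limit $\Pi=(\pi_{ij})=\lim_n(P+\dots+P^n)/n$. That of $P_f$ is written $\Pi_f$. The matrix $P$ is *non-dissipative* if every row of $\Pi$ sums to one. The proof uses only Fatou's lemma and the following facts (Chung (1960), Part I).

- **(a)** $\Pi P=\Pi\Pi=\Pi$.
- **(b)** State $j$ is positive recurrent if and only if column $j$ of $\Pi$ is nonzero. The chain cannot leave the set of such states.
- **(c)** If all positive recurrent states are aperiodic, then $P^k\to\Pi$.
- **(d)** If there are no two disjoint closed sets, then at most one probability vector $\mu$ satisfies $\mu P=\mu$.

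Fix a terminal cost $v_0$ for which the sums $\sum_jp_{ij}(a)v_0(j)$ are finite and have a common lower bound. The minimal total expected costs are given by

$$v_{n+1}(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_jp_{ij}(a)v_n(j)\Big\},\qquad n\ge0. \tag{1}$$

The assumptions are those of HST, with the same numbering.

**Assumption 1.** A real number $g$ and a real function $v$ are given with the following properties.

(i) All the sums $\sum_jp_{ij}(a)v(j)$ converge absolutely, and

$$g+v(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_jp_{ij}(a)v(j)\Big\},\qquad i\in I. \tag{2}$$

(ii) For every $i$ and $R$, the expectations $E_R\{v(X_n)\mid X_1=i\}$ are finite and are $o(n)$ as $n\to\infty$.

Let $F^*$ consist of the stationary policies that attain the minimum in (2) at every state.

**Assumption 2.** $\sup_i|v_1(i)-v(i)|<\infty$.

**Assumption 3.** $P_f$ is non-dissipative for every $f\in F$.

**Assumption 4.** If $f\in F^*$, the positive recurrent states of $P_f$ are aperiodic.

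**Assumption 5.** If $f\in F$ is average cost optimal, $P_f$ has no two disjoint closed sets.

Under assumption 1 every policy in $F^*$ is average cost optimal, by the following argument of Ross (1968). Taking expectations in (2) and summing over time gives

$$\sum_{t=1}^nE_R\{c(X_t,A_t)\mid X_1=i\}\ \ge\ ng+v(i)-E_R\{v(X_{n+1})\mid X_1=i\},$$

with equality for $R\in F^*$. Hence $\phi(i,R)\ge g$, again with equality for $R\in F^*$.

## 3. CONVERGENCE OF THE MINIMAL TOTAL COST

Put $e_n=v_n-ng-v$ for $n\ge1$, and

$$b(i,a)=c(i,a)+\sum_jp_{ij}(a)v(j)-g-v(i),\qquad b_f(i)=b(i,f(i)).$$

Equation (2) says that $\min_ab(i,a)=0$ for every $i$. Thus $f\in F^*$ if and only if $b_f=0$.

**Lemma 1.** *Under assumptions 1(i) and 2, the functions $e_n$ are uniformly bounded and satisfy*

$$e_{n+1}(i)=\min_{a\in A(i)}\Big\{b(i,a)+\sum_jp_{ij}(a)e_n(j)\Big\}. \tag{3}$$

*Proof.* Assumption 2 gives $|e_1|\le N$ for some $N$. If $|e_n|\le N$, substituting $v_n=ng+v+e_n$ into (1) produces absolutely convergent sums and yields (3). Since $\min_ab(i,a)=0$, it follows that $|e_{n+1}|\le N$. ∎

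The second lemma concerns a single Markov chain.

**Lemma 2.** *Let $P$ be a non-dissipative stochastic matrix whose positive recurrent states are aperiodic. If the functions $x_n$ are uniformly bounded and $x_{n+1}\le Px_n$ for all $n$, then*

$$\limsup_{n\to\infty}x_n\ \le\ \Pi\,\liminf_{n\to\infty}x_n. \tag{4}$$

*Proof.* Write $U=\limsup x_n$ and $L=\liminf x_n$. As $P$ and $\Pi$ have row sums one, we may subtract a constant and suppose that all $x_n\le0$. Fatou's lemma then applies to each upper limit taken below.

Let $k\to\infty$ in $x_{n+k}\le P^kx_n$. By (c), $U\le\Pi x_n$ for every $n$. Letting $n\to\infty$ in this inequality gives

$$U\le\Pi U, \tag{5}$$

while multiplying it by $\Pi$ gives, by (a),

$$\Pi U\le\Pi x_n\qquad\text{for every }n. \tag{6}$$

Fix $i$ and $j$. In row $i$ of (6), let $n\to\infty$ along a subsequence on which $x_n(j)\to L(j)$. The result is

$$\sum_l\pi_{il}U(l)\ \le\ \pi_{ij}L(j)+\sum_{l\ne j}\pi_{il}U(l), \tag{7}$$

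that is, $\pi_{ij}U(j)\le\pi_{ij}L(j)$. Summing over $j$ gives $\Pi U\le\Pi L$, and (4) follows from (5). ∎

**Theorem** (HST, theorem 2). *Under assumptions 1(i) and 2–4, $v_n(i)-ng-v(i)$ converges to a finite limit for every $i\in I$. If assumptions 1(ii) and 5 also hold, the limit is the same for all $i$.*

*Proof.* The function $m=\liminf e_n$ is bounded by lemma 1. For each $i$, take a subsequence along which $e_{n+1}(i)\to m(i)$. Since $A(i)$ is finite, some action $f(i)$ attains the minimum in (3) infinitely often along it. This defines $f\in F$, and Fatou's lemma gives

$$m\ \ge\ b_f+P_fm. \tag{8}$$

On the other hand, $e_{n+1}\le b_f+P_fe_n$ for every $n$, by (3). Subtracting,

$$e_{n+1}-m\ \le\ P_f(e_n-m). \tag{9}$$

We check that lemma 2 applies to $P_f$, which is non-dissipative by assumption 3. Let $C$ be its set of positive recurrent states. From $0\le b_f\le m-P_fm$ and (a) we get $\Pi_fb_f=0$, so $b_f=0$ on $C$ by (b). Hence some $h\in F^*$ agrees with $f$ on $C$. As $C$ is closed, the two policies generate the same chain from any starting state in $C$. Assumption 4, applied to $h$, therefore shows that these states are aperiodic under $f$.

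Now (9) and lemma 2 give

$$\limsup_{n\to\infty}\,(e_n-m)\ \le\ \Pi_f\liminf_{n\to\infty}\,(e_n-m)=0.$$

Thus $e_n\to m$, which is the first assertion.

For the second, note that $-m\le P_f(-m)$ by (8), and $e_{n+1}\le P_he_n$ by (3). Applying lemma 2 to each of these inequalities yields

$$\Pi_fm\ \le\ m\ \le\ \Pi_hm. \tag{10}$$

Under assumptions 1 and 5 the policy $h$ is average cost optimal, so by (d) the matrix $P_h$ has at most one invariant probability vector. Every row of $\Pi_h$ is such a vector. So is every row of $\Pi_f$, because it is invariant for $P_f$ and is carried by $C$, where $f=h$. All these rows therefore equal one vector $\mu$, and (10) says that $m(i)=\mu m$ for every $i$. ∎

**Remark.** The proof above, like that of HST, uses the limit theorem (c) for aperiodic chains. Even this can be avoided, by adapting the standard mean-square argument for Markov chains to lemma 2.

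Add a constant so that all $x_n\ge0$. Let $K$ be a positive recurrent class and $\mu$ its invariant distribution, which is strictly positive on $K$. Expanding the square and using $\mu P^k=\mu$ and $0\le x_{n+k}\le P^kx_n$ gives

$$\sum_{i,j\in K}\mu_i(P^k)_{ij}\{x_n(j)-x_{n+k}(i)\}^2\ \le\ \mu(x_n^2)-\mu(x_{n+k}^2).$$

So $\mu(x_n^2)$ is nonincreasing, and for fixed $k$ the right side tends to zero. Given $i,j\in K$, aperiodicity provides a $k$ with $(P^k)_{ii}>0$ and $(P^k)_{ij}>0$, whence $x_n(j)-x_n(i)\to0$. By bounded convergence, $\mu x_n-x_n(i)\to0$. Since $\mu x_n$ is nonincreasing, $x_n$ converges on $K$. As $K$ was arbitrary, (b) gives $\Pi U=\Pi L$.

Finally, return to the normalization $x_n\le0$. Fatou's lemma gives $U\le PU$. Iterating, averaging and applying Fatou's lemma once more gives (5), and hence (4).
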